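# A Short Common Proof of the Convergence Rates of Distributed Smoothing Projection Neurodynamic Approaches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Liao, and He introduced two distributed smoothing projection neurodynamic approaches, DSPNA-N and DSPNA-P, for a penalized nonsmooth convex problem with closed convex local constraints. This article derives both of their rate theorems from one three-line estimate. Assume that the penalized problem has a minimizer, that the smoothing is convex in the state and Lipschitz in its parameter $\mu$, and that $\mu(t)$ is nonincreasing and locally absolutely continuous. Then DSPNA-N with $\alpha\ge2$ has objective error $\mathcal O(1/t^2)$ if $t\mu(t)$ is integrable. For a uniformly strongly convex smoothing, DSPNA-P with gain $\beta$ has objective error $\mathcal O(e^{-\beta t})$ if $e^{\beta t}\mu(t)$ is integrable. In both cases the state is feasible and bounded. The estimate rests on subgradient inequalities. It needs no differentiability theorem for the projection potential, no derivative in $\mu$, and no three-point identity. The rates pass to the consensus problem when the penalty is exact, and an example shows that the original assumptions do not guarantee exactness.**

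***Index Terms*—Accelerated convergence, distributed optimization, nonsmooth convex optimization, projection, smoothing approximation.**

## I. Introduction

In distributed optimization, the agents of a network minimize a sum of private costs while communicating only with their neighbors. Zhao, Liao, and He [1] treated nonsmooth costs and local set constraints by penalizing disagreement, smoothing the resulting objective, and projecting an auxiliary variable. Their main results are an $\mathcal O(1/t^2)$ rate for DSPNA-N [1, Theorem 2] and an exponential rate for DSPNA-P in the strongly convex case [1, Theorem 5]. They prove these by two separate Lyapunov calculations.

Short proofs are known for parts of this setting. Following Su *et al.* [2], Krichene *et al.* [3] obtained the $\mathcal O(1/t^2)$ rate for the accelerated mirror flow of a fixed smooth objective. DSPNA-N is that flow with a projection as the mirror map and a time-dependent objective. Diakonikolas and Orecchia [4] analyzed such flows through an approximate duality gap, and Diakonikolas and Jordan [5] through a Hamiltonian. Qu and Bian [6] and Adly *et al.* [7] allowed a vanishing smoothing parameter in unconstrained problems. Zhao *et al.* [8] combined smoothing with primal–dual mirror dynamics.

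For strongly convex objectives, Lyapunov proofs appear in [9] and [10], and Luo and Chen [11] treated the convex and strongly convex cases together. Subtracting the strong convexity quadratic from the objective is a device of Zhou *et al.* [12] and Chen *et al.* [13]. The calculation closest to ours is that of Chen *et al.* [14, Lemma 4.1], which applies this shift to a fixed smooth objective and an invertible mirror map.

Combining these arguments in the setting of [1] involves three complications.

1) The mirror arguments differentiate a conjugate function, which requires a theorem of Danskin type.
2) The smoothing arguments use a joint chain rule in the state and the smoothing parameter.
3) Strong convexity brings in three-point expansions, as in [1], or Bregman identities centered at an equilibrium, as in [14]. The latter use the gradient at the minimizer, and the consensus penalty is not differentiable at consensus points.

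This article removes them as follows.

1) One comparison with earlier times (Lemma 2) replaces both differentiation arguments.
2) After the shift, the two approaches are instances of one system. A single estimate (Lemma 4), which uses only ordinary convexity, covers both.
3) One averaging formula gives feasibility, boundedness, and the exponential decay of the state. It also repairs the boundedness step of [1], which treats a closed convex set as bounded.

The rates, the type of energy, and the shift come from the works above. The contribution is the reduced proof. Remark 2 compares its ingredients with those of the earlier proofs.

Section II contains two elementary lemmas. Section III states the problem and puts both approaches in a common form. Section IV proves the theorems, Section V discusses the penalty, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the 1-norm. $\Pi_\Omega(y)$ is the point of $\Omega$ nearest to $y$. We write $p\in\partial\phi(v)$ if $\phi(w)\ge\phi(v)+p^T(w-v)$ for all $w$. Time arguments are often omitted.

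## II. Preliminaries

### A. Projection Operator

Let $\Omega\subset\mathbb R^N$ be closed and convex with $0\in\Omega$, and define

$$D(y)=\max_{w\in\Omega}\Big\{y^Tw-\tfrac12\|w\|^2\Big\}.\tag{1}$$

The expression in braces equals $\frac12\|y\|^2-\frac12\|y-w\|^2$, so the maximum is attained at $\Pi_\Omega(y)$. As a maximum of affine functions, $D$ is convex. We need only the following classical facts.

*Lemma 1:* If $z=\Pi_\Omega(y)$, then $z\in\partial D(y)$ and $\frac12\|z\|^2\le D(y)\le y^Tz$.

*Proof:* We have $D(y)=y^Tz-\frac12\|z\|^2$, which gives the upper bound. Taking $w=z$ in the definition of $D(y')$ gives $D(y')\ge D(y)+z^T(y'-y)$. Since $\theta z\in\Omega$ for $0\le\theta\le1$, the function $\theta y^Tz-\frac12\theta^2\|z\|^2$ is largest on $[0,1]$ at $\theta=1$. Hence $y^Tz\ge\|z\|^2$, which gives the lower bound. ∎

### B. Convex Analysis

The next lemma is one half of the usual argument for the convex chain rule [15, Lemme 3.3]. This half remains valid when the function decreases with time.

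*Lemma 2:* Let $\phi_t(v)$ be nonincreasing in $t$ for each $v$, and let $p\in\partial\phi_t(\xi(t))$. If $\xi$ and $s\mapsto\phi_s(\xi(s))$ are differentiable at $t$, then

$$\frac{d}{dt}\phi_t(\xi(t))\le p^T\dot\xi(t).$$

*Proof:* For $s<t$,

$$\phi_t(\xi(t))-\phi_s(\xi(s))\le\phi_t(\xi(t))-\phi_t(\xi(s))\le p^T(\xi(t)-\xi(s)).$$

Divide by $t-s$ and let $s\uparrow t$. ∎

For regularity we use one textbook fact: a pointwise bounded family of finite convex functions on $\mathbb R^N$ has a common Lipschitz constant on each bounded set [16, Theorem 10.6].

### C. Smoothing Approximation

*Definition 1:* Let $\eta\ge0$. A function $\hat\Gamma:\mathbb R^N\times[0,\infty)^q\to\mathbb R$ is an *$\eta$-convex smoothing* of $\Gamma$ if, for some $\kappa\ge0$:

1) $\hat\Gamma(\cdot,0)=\Gamma$;
2) $|\hat\Gamma(v,\mu)-\hat\Gamma(v,\mu')|\le\kappa|\mu-\mu'|$ for all $v,\mu,\mu'$;
3) $\hat\Gamma(\cdot,\mu)-\frac\eta2\|\cdot\|^2$ is convex for every $\mu$.

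The smoothed objective $\hat F+\Upsilon\hat H$ of [1] is of this kind. Properties 1) and 2) follow from [1, Definition 1] and the mean value theorem. Property 3) is the convexity used in [1, Theorem 2] when $\eta=0$, and the strong convexity assumed in [1, Theorem 5] when $\eta>0$.

In [1], $\hat\Gamma(\cdot,\mu)$ is also differentiable for positive $\mu$. Our rate proofs do not need this, and $\nabla_x\hat\Gamma$ may denote any subgradient where there is no gradient.

## III. Problem

### A. Penalized Problem and the Two Approaches

Consider $m$ agents on an undirected graph. Agent $i$ has neighbors $\mathcal N_i$, a convex cost $f_i:\mathbb R^n\to\mathbb R$, and a nonempty closed convex set $\Omega_i$, possibly unbounded. With $N=mn$, $\Omega=\Omega_1\times\dots\times\Omega_m$, and $\Upsilon>0$, the problem [1, (14)] is

$$\min_{x\in\Omega}\ \Gamma(x)=\sum_{i=1}^m f_i(x_i)+\frac\Upsilon2\sum_{i=1}^m\sum_{j\in\mathcal N_i}|x_i-x_j|.\tag{2}$$

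*Assumption 1:* Problem (2) has a minimizer $x^*$.

*Assumption 2:* $\hat\Gamma$ is an $\eta$-convex smoothing of $\Gamma$, with $\eta=0$ for DSPNA-N and $\eta>0$ for DSPNA-P.

*Assumption 3:* The components of $\mu:[t_0,\infty)\to[0,\infty)^q$ are nonincreasing and locally absolutely continuous.

The differentiable decreasing schedules of [1] satisfy Assumption 3. DSPNA-N [1, (19)], with $\alpha\ge2$ and initial time $t_0\ge0$, is

$$\dot x=\frac\alpha t\big(\Pi_\Omega(y)-x\big),\qquad \dot y=-\frac t\alpha\nabla_x\hat\Gamma(x,\mu).\tag{3}$$

DSPNA-P [1, (25)], with $\beta>0$ and $t_0=0$, is

$$\dot x=\beta\big(\Pi_\Omega(y)-x\big),\qquad \dot y=\beta\Big(x-y-\frac1\eta\nabla_x\hat\Gamma(x,\mu)\Big).\tag{4}$$

As in the proofs of [1], $\nabla_x\hat\Gamma$ is the full gradient, so it includes both smoothed copies of each edge term.

A *solution* is a pair $(x,y)$ that is continuous on $[t_0,\infty)$, is locally absolutely continuous on $(t_0,\infty)$, satisfies the equations almost everywhere, and has $x(t_0)=x_0\in\Omega$.

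### B. Reformulation

Translating $x$, $y$, and $\Omega$ by the same vector preserves (3), (4), and the assumptions. So does adding a constant to $\Gamma$ and $\hat\Gamma$. In the proofs we therefore take

$$x^*=0,\qquad\Gamma(x^*)=0.$$

Set $\varepsilon(t)=\kappa|\mu(t)|$ and

$$h_t(v)=\hat\Gamma(v,\mu(t))+\varepsilon(t)-\frac\eta2\|v\|^2,\qquad h(v)=\Gamma(v)-\frac\eta2\|v\|^2.\tag{5}$$

Both functions are convex, and $h(0)=0$. The correction $\varepsilon$ is the one used in [1] and [7], and the quadratic is the shift of [12]–[14].

*Lemma 3:* Under Assumptions 1–3, $h_t$ is nonincreasing in $t$, $h\le h_t\le h+2\varepsilon(t)$, and $h\ge0$ on $\Omega$.

*Proof:* For $s<t$ we have $\kappa|\mu(s)-\mu(t)|=\varepsilon(s)-\varepsilon(t)$, so property 2) gives

$$0\le h_s-h_t\le2\big(\varepsilon(s)-\varepsilon(t)\big).\tag{6}$$

Comparing $\mu(t)$ with $0$ in the same way gives $0\le h_t-h\le2\varepsilon(t)$. For $v\in\Omega$ and $0<\theta\le1$, convexity and $\Gamma(\theta v)\ge0$ give $\theta h(v)\ge h(\theta v)\ge-\frac\eta2\theta^2\|v\|^2$. Divide by $\theta$ and let $\theta\downarrow0$. ∎

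Write $z=\Pi_\Omega(y)$ and $g=\nabla_x\hat\Gamma(x,\mu)-\eta x\in\partial h_t(x)$. Both approaches now read

$$\dot x=a(z-x),\qquad\dot y=-ar\,g-b\,y,\tag{7}$$

with the following coefficients and integrating factor $A$.

| | $a$ | $r$ | $b$ | $A$ |
|---|---|---|---|---|
| DSPNA-N | $\alpha/t$ | $t^2/\alpha^2$ | $0$ | $t^\alpha$ |
| DSPNA-P | $\beta$ | $1/\eta$ | $\beta$ | $e^{\beta t}$ |

In both rows,

$$\dot A=aA,\qquad\dot r\le(a-b)r,\qquad bt_0=0.\tag{8}$$

For DSPNA-N, the inequality in (8) is exactly $\alpha\ge2$.

## IV. Main Results

### A. One Estimate for Both Approaches

Along a solution, define

$$W(t)=r\,h_t(x)+D(y),\qquad K=W(t_0)+2\int_{t_0}^\infty e^{bs}a(s)r(s)\varepsilon(s)\,ds.$$

*Lemma 4:* Under Assumptions 1–3, every solution of (3) or (4) satisfies $x(t)\in\Omega$ and

$$r\,h_t(x)+\tfrac12\|z\|^2\le Ke^{-bt},\qquad t\ge t_0.\tag{9}$$

Both terms on the left are nonnegative.

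*Proof: Feasibility.* The first equation of (7) says $\frac{d}{dt}(Ax)=\dot Az$, so

$$A(t)x(t)=A(t_0)x_0+\int_{t_0}^t\dot A(s)z(s)\,ds.\tag{10}$$

Thus, as in [3], $x(t)$ is a weighted mean of $x_0$ and the points $z(s)$. It lies in $\Omega$, and $h_t(x)\ge0$ by Lemma 3.

*Estimate.* The functions $D$ and $h_t$ are Lipschitz on bounded sets, uniformly in $t$. Together with (6), this makes $h_t(x)$ and $D(y)$ continuous on $[t_0,\infty)$ and locally absolutely continuous on $(t_0,\infty)$. Apply Lemma 2 to each of them. For almost every $t$,

$$\begin{aligned}
\dot W&\le\dot r\,h_t(x)+r\,g^T\dot x+z^T\dot y=\dot r\,h_t(x)-ar\,g^Tx-b\,z^Ty\\
&\le(\dot r-ar)\,h_t(x)-b\,D(y)+2ar\varepsilon\\
&\le-bW+2ar\varepsilon.
\end{aligned}\tag{11}$$

In the first line, the two terms $\pm ar\,g^Tz$ cancel. The second uses $g^Tx\ge h_t(x)-h_t(0)\ge h_t(x)-2\varepsilon$ and $z^Ty\ge D(y)$. The third uses (8) and $h_t(x)\ge0$.

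Multiplying by $e^{bt}$ and integrating gives $e^{bt}W(t)\le K$. Since $D(y)\ge\frac12\|z\|^2$, (9) follows. ∎

To state the rates, put $\rho=\max\{\|x_0-x^*\|,\sqrt{8K}\}$ and

$$G(t)=\max\big\{\Gamma(x(t)),\ \hat\Gamma(x(t),\mu(t))\big\}-\Gamma(x^*).$$

Thus $G$ bounds both the true and the smoothed objective error. In the normalized coordinates, (5) and $h\le h_t$ give

$$G(t)\le h_t(x)+\frac\eta2\|x\|^2.\tag{12}$$

### B. DSPNA-N for Generally Convex Objective Functions

*Theorem 1 (cf. [1, Theorem 2]):* Let Assumptions 1–3 hold with $\eta=0$. Suppose that $\alpha\ge2$ and $\int_{t_0}^\infty t|\mu(t)|\,dt<\infty$. Then, for every solution of (3), $K$ is finite, $x(t)\in\Omega$, and

$$G(t)\le\frac{\alpha^2K}{t^2},\qquad\|x(t)-x^*\|\le\rho,\qquad\|\dot x(t)\|\le\frac{2\alpha\rho}{t}\qquad(t>t_0).$$

In particular, $(t\dot x,x)$ is bounded.

*Proof:* Here $b=0$ and $ar=t/\alpha$, so $K<\infty$. By (9) and (12), $G\le\alpha^2K/t^2$ and $\|z\|\le\rho$. By (10), $\|x\|\le\rho$ as well. Finally, $t\dot x=\alpha(z-x)$, and this holds for every $t>t_0$ because $z$ is continuous. ∎

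### C. DSPNA-P for Strongly Convex Objective Functions

*Theorem 2 (cf. [1, Theorem 5]):* Let Assumptions 1–3 hold with $\eta>0$. Suppose that $\beta>0$ and $\int_0^\infty e^{\beta t}|\mu(t)|\,dt<\infty$. Then, for every solution of (4), $K$ is finite, $x(t)\in\Omega$, and

$$G(t)\le\eta\rho^2e^{-\beta t},\qquad\|x(t)-x^*\|\le\rho e^{-\beta t/2},\qquad\|\dot x(t)\|\le2\beta\rho e^{-\beta t/2}\qquad(t\ge0).$$

In particular, $(\dot x,x)$ is bounded.

*Proof:* Here $b=\beta$ and $ar=\beta/\eta$, so $K<\infty$. By (9), $h_t(x)\le\frac18\eta\rho^2e^{-\beta t}$ and $\|z\|\le\frac12\rho e^{-\beta t/2}$. Then (10) gives

$$e^{\beta t}\|x(t)\|\le\rho+\int_0^t\frac{\beta\rho}{2}e^{\beta s/2}\,ds=\rho e^{\beta t/2}.$$

The other two bounds follow from (12) and $\dot x=\beta(z-x)$. ∎

Any positive $\mathcal B\ge\rho^2\max\{\eta,\eta^2/4\}$ gives both inequalities in the form printed in [1, (27)]. This completes the proof of the two rate theorems.

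*Remark 1:* The schedule $\mu\equiv0$ is allowed, so the rates also hold for every solution of the corresponding subgradient inclusions. Applied to a constant solution, Theorem 2 shows that each equilibrium of the limiting DSPNA-P has $x=x^*$. This is the content of [1, Theorem 3].

*Remark 2:* The table lists the closest proofs and the steps in them that are absent above.

| Proof | Setting | Steps not needed here |
|---|---|---|
| [1] | Both rates, smoothing, projection | Differentiability of $D$, derivative in $\mu$, three-point expansions, a second Lyapunov calculation |
| [3], [4] | Accelerated flows for a fixed smooth objective | Differentiability of the conjugate |
| [6], [7] | Convex case, smoothing, no constraint | Derivative in $\mu$ |
| [8] | Convex case, smoothing, mirror map | Differentiability of the conjugate, derivative in $\mu$ |
| [14, Lemma 4.1] | Exponential rate, fixed smooth objective, invertible mirror map | Differentiability of the conjugate, equilibrium equation, Bregman identities |

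For DSPNA-N, $W$ is the energy of [3] with the smoothing correction of [1]. For DSPNA-P, it differs from the energy of [1] by the shift. For a fixed smooth objective without constraints, it reduces to the shifted energy of [13] up to a constant factor. The transfer of convergence from the auxiliary variable to $x$ is also noted in [13].

### D. Existence and Uniqueness

Theorems 1 and 2 apply to every solution and do not depend on this subsection. For completeness, (10) also yields well-posedness (cf. [1, Theorems 1 and 4]), including the singular start of (3).

*Theorem 3:* Let Assumptions 1–3 hold. Suppose that, for each $T$, the gradients $\nabla_x\hat\Gamma(\cdot,\mu(t))$ with $t\in[t_0,T]$ exist and have a common Lipschitz constant on $\Omega$. Let $x_0\in\Omega$ and $y_0\in\mathbb R^N$. For (3) with $t_0=0$, assume also the necessary condition $x_0=\Pi_\Omega(y_0)$. Then each of (3) and (4) has exactly one solution starting at $(x_0,y_0)$.

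*Proof:* For a continuous $y$ on $[t_0,T]$, let $X[y]$ be the $\Omega$-valued function $x$ defined by (10). If $A(t_0)=0$, then $X[y](t)\to\Pi_\Omega(y(0))$ as $t\downarrow0$, which explains the condition on $x_0$. Solutions correspond to fixed points of

$$(\mathcal Ty)(t)=y_0-\int_{t_0}^t\big(ar\,\nabla h_s(X[y])+b\,y\big)\,ds.$$

Projection and averaging are nonexpansive, and $ar$ is bounded on $[t_0,T]$. Hence, for some $L>0$,

$$\|(\mathcal Ty)(t)-(\mathcal T\tilde y)(t)\|\le L\int_{t_0}^t\max_{t_0\le\sigma\le s}\|y(\sigma)-\tilde y(\sigma)\|\,ds.$$

So $\mathcal T$ is a contraction with factor $1/2$ in the norm $\max_te^{-2Lt}\|y(t)\|$. It has a unique fixed point for every $T$. ∎

## V. An Example on Exactness of the Penalty

The consensus problem [1, (13)] minimizes $\sum_if_i(x_i)$ over $x\in\Omega$ subject to $x_1=\dots=x_m$. If the penalty is exact, its solutions minimize (2), and Theorems 1 and 2 apply to them directly.

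The statement of [1, Theorem 5] identifies the two problems through [1, Lemma 5]. That lemma asserts exactness on a connected graph whenever $\Upsilon\ge\sqrt m\max_il_i$, where $f_i$ is $l_i$-Lipschitz on $\Omega_i$. This assertion is false in general.

*Example 1:* Take two adjacent agents in $\mathbb R^2$, a number $0<\delta\le1$, and

$$\Omega_1=\{(s,0):0\le s\le1\},\qquad\Omega_2=\{(s,\delta s):0\le s\le1\},$$

$$f_1(v)=f_2(v)=\tfrac12\|v-(1,0)\|^2.$$

Each cost is strongly convex and 1-Lipschitz on its constraint set. The only feasible consensus point is the origin, where $\Gamma=1$. At $x_1=(1,0)$ and $x_2=(1,\delta)$, we have $\Gamma=\delta^2/2+\Upsilon\delta$. For any given $\Upsilon$, this is below $1$ when $\delta$ is small. For instance, $\delta=1/2$ suffices at the threshold $\Upsilon=\sqrt2$.

By Theorem 2, DSPNA-P then converges to a point at which the agents disagree. So $x^*$ in the rate theorems must be a minimizer of (2), which is also the property used by the proofs in [1].

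## VI. Conclusion

Once the strong convexity quadratic is subtracted, DSPNA-N and DSPNA-P are two choices of coefficients in (7). Under Assumptions 1–3 and the integrability conditions of [1], estimate (11) and the averaging formula (10) give both convergence rates for the penalized problem, together with feasibility, boundedness, and velocity bounds. The argument covers all $\alpha\ge2$, all $\beta>0$, and unbounded constraint sets.
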